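# Strong Convergence of Approximate Optimal Search Controls for Generic Smooth Detection Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—The optimal search problem for targets with conditionally deterministic motion is usually solved by replacing the integral over the target parameter with a quadrature. The known consistency theorem applies only if the resulting optimal controls have an accumulation point. We remove this hypothesis for a residual set of smooth detection rates. We assume a continuous prior density, a smooth non-detection function that is decreasing with positive second derivative in one argument, and sensor variables that determine the state and control. For every convergent quadrature, any sequence of exact optimal controls of the discretized problems then converges in $L^1$ to the unique optimal control. The convergence is uniform on compact sets of continuity points of the limit, and the total variations converge. No regularization, bang-bang structure or second-order condition is imposed. For Dubins searchers we also give an explicit adjoint criterion that needs no genericity. An example shows that the exceptional set can be nonempty.

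## I. INTRODUCTION

This paper concerns searchers with nonlinear dynamics who look for targets whose paths are known up to a random parameter. Phelps, Gong, Royset and Kaminer [1] discretize the parameter space and prove that a pointwise accumulation point of the discrete optimal solutions is optimal for the original problem. They obtain such a point only by assuming that the discrete controls have uniformly bounded variation. The consistency results of [2], [3] also concern accumulation points.

Later results on strong convergence of controls use additional structure. Those of [4]–[6] treat control-affine systems with a strongly convex control cost, and [6] obtains uniform convergence in that setting. These papers allow uncertain dynamics, which we do not, but the search problem of [1] need not have a control cost. Without one, [7] studies the optimal values. For affine problems, [8] shows that strong stability under perturbations linear in the control is equivalent to the bang-bang property, and that this property is generic under such perturbations. Singular arcs are known to be stable under structural and coercivity assumptions [9]. Generic existence and uniqueness results, which do not address quadrature, are found in [10], [11].

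Our main result, Theorem 1, turns the accumulation hypothesis into a conclusion. It holds under Assumptions 1–5 for a residual set of $C^\infty$ detection rates, and this set does not depend on the quadrature. The whole sequence of optimal controls converges in $L^1$, uniformly on compact sets of continuity points of the limit, and with convergence of the total variations. The dynamics need not be control-affine. If the sensor depends only on position, then so do the perturbations that define genericity, and singular arcs can survive them. Theorem 2 treats the Dubins vehicles of [1] under an explicit condition on the adjoint, with no genericity or convexity assumption. Both theorems concern exact global optimizers, and neither gives a rate.

The key step is to show that a solution of the discretized problem can be approximated arbitrarily well by solutions of the undiscretized problem with a slightly different sensor. The construction adds small oscillations, in the spirit of Nash [12]. The category argument that follows it is classical [13], [14], and its use with spaces of measures resembles [15]. We also use relaxation [16] and Kelley's second variation test [17].

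Section II sets up the problem, and Section III proves Theorem 1. Section IV gives the adjoint criterion, and Section V contains two examples.

## II. PROBLEM FORMULATION

A pair $(x,u)$ is *feasible* if $u:[0,1]\to U$ is measurable, $\dot x=f(x,u)$ and $x(0)=x_0$. Controls that agree almost everywhere are identified. The function $h(x,u)$ lists the variables on which the sensor depends.

**Problem $B$.** Among feasible pairs, minimize
$$J=\int_A F\left(\int_0^1R\big(t,h(x(t),u(t)),\alpha\big)\,dt\right)\phi(\alpha)\,d\alpha .$$

The problem of [1] corresponds to $h(x,u)=(x,u)$ and $R(t,x,u,\alpha)=r(x,y(t,\alpha),u)$, where $y$ is the target path and $r$ is the detection rate.

**Assumption 1.** *The set $U$ is nonempty and compact, $f$ is $C^1$, and $h$ is continuous. Every control generates a trajectory on $[0,1]$, and all trajectories lie in a compact set $X$.*

**Assumption 2.** *The set $A\subset\mathbb R^d$ is compact, and $\phi$ is a continuous probability density on $A$ that is positive on some ball contained in $A$.*

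Write $d\mu=\phi\,d\alpha$. Fix closed cubes $\hat A\supset A$ and $\Xi\supset h(X\times U)$, and put $Q=[0,1]\times\Xi$. The *occupation measure* of a feasible pair is the probability measure $m$ on $Q$ given by
$$\int g\,dm=\int_0^1g\big(t,h(x(t),u(t))\big)\,dt .$$

**Assumption 3.** *For each $x\in X$, the map $v\mapsto W(x,v):=(f(x,v),h(x,v))$ is one-to-one on $U$. If the occupation measures of a sequence of feasible pairs converge weakly, then the states converge uniformly.*

This assumption says that the sensor variables determine the motion. It holds for arbitrary dynamics when $h(x,u)=(x,u)$. It also holds when $h=x$ and $f(x,\cdot)$ is one-to-one. In both cases the states are relatively compact by the Arzelà–Ascoli theorem, and the limit measure identifies their limit. Finally, it holds for Dubins vehicles when $h$ lists only their positions, because a position path determines the continuous heading with a given initial value.

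**Assumption 4.** *The function $F$ is $C^\infty$ on an open convex set $Z\subset\mathbb R^K$. Its derivatives in the first argument satisfy $F_1<0<F_{11}$.*

Examples are the exponential model $e^{-z}$ and the multi-target models $\sum_ie^{-z_i}$ and $1-\prod_i(1-e^{-z_i})$ on $(0,\infty)^K$.

Let $\mathcal R$ be the set of $C^\infty$ maps $R:Q\times\hat A\to Z$, with the $C^\infty$ topology. It is an open subset of a Fréchet space. A subset is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, residual subsets of $\mathcal R$ are dense.

## III. CONSISTENT APPROXIMATION FOR GENERIC DETECTION RATES

### A. Numerical Schemes and Problem $B^M$

We allow the same schemes as [1], including those with negative weights.

**Assumption 5.** *The nodes $\alpha_i^M\in A$ and weights $\omega_i^M\in\mathbb R$ satisfy $\sum_{i=1}^Mg(\alpha_i^M)\omega_i^M\to\int_Ag\,d\alpha$ for every $g\in C(A)$.*

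**Problem $B^M$.** Solve Problem $B$ with $\mu$ replaced by $\mu_M=\sum_i\omega_i^M\phi(\alpha_i^M)\delta_{\alpha_i^M}$. Denote the cost by $J^M$.

By the uniform boundedness principle, the measures $\mu_M$ are bounded in total variation. Hence $\int g\,d\mu_M\to\int g\,d\mu$ uniformly for $g$ in any compact subset of $C(A)$. For a finite signed measure $\sigma$ on $A$, put
$$\|\sigma\|_*=\sup\Big\{\Big|\int g\,d\sigma\Big|:\|g\|_{C^1(\hat A)}\le1\Big\}.$$
Then $\|\mu_M-\mu\|_*\to0$.

Let $\mathcal M$ be the weak closure of the set of occupation measures. It is compact and metrizable. For $m\in\mathcal M$ define
$$z_m(\alpha)=\int_QR(q,\alpha)\,dm(q),\qquad J_{R,\sigma}(m)=\int_AF(z_m)\,d\sigma .$$
The cost is jointly continuous in $(R,m)$, so its set of minimizers $S(R,\sigma)\subset\mathcal M$ is nonempty and compact. By density, the occupation measure of an optimal pair for Problem $B^M$ lies in $S(R,\mu_M)$, and likewise for Problem $B$. Moreover,
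$$\sup_{m\in\mathcal M}|J_{R,\sigma}(m)-J_{R,\mu}(m)|\le C\|\sigma-\mu\|_*. \tag{1}$$

**Lemma 1.** *Suppose Assumptions 1 and 3 hold. There are continuous maps $m\mapsto x_m$ from $\mathcal M$ to $C([0,1])$, and $m\mapsto w_m$ from $\mathcal M$ to $L^2$ with its weak topology, with the following properties. The first block of $w_m$ is $\dot x_m$. If $m$ is the occupation measure of $(x,u)$, then $x_m=x$, $w_m=W(x,u)$, and $u=\Upsilon(x_m,w_m)$. Here $\Upsilon$ is a fixed continuous function on the compact set*
$$\Sigma=\{(x,W(x,v)):x\in X,\ v\in U\}.$$

*Proof:* Approximate $m$ by occupation measures and let $x_m$ be the limit of the states. Interlacing two approximating sequences shows that $x_m$ is well defined, and a diagonal argument gives continuity. The functions $x_m$ have a common Lipschitz constant, so $\dot x_m$ is weakly continuous in $m$.

The time marginal of $m$ is Lebesgue measure. The identity $\int\varphi\,\xi_m\,dt=\int\varphi(t)\,\xi\,dm(t,\xi)$, for continuous $\varphi$, therefore defines a function $\xi_m$ that is uniformly bounded and weakly continuous in $m$. Put $w_m=(\dot x_m,\xi_m)$.

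Finally, $(x,v)\mapsto(x,W(x,v))$ is a continuous bijection from the compact set $X\times U$ onto $\Sigma$. Let $\Upsilon$ be the second component of its inverse. $\square$

### B. Transfer of Discrete Solutions to Problem $B$

We first introduce a metric on $\mathcal M$. Place $Q$ in the interior of a period cell of a torus. List the sines and cosines on that torus as $\tau_1,\tau_2,\dots$, in order of nondecreasing frequency. Then $|\tau_j|\le1$ and $\|\tau_j\|_{C^k}\le C_kj^k$. For $s\ge1$, the formula
$$D_s(m,\bar m)^2=\sum_jj^{-2s}c_j^2,\qquad c_j=\int\tau_j\,d(m-\bar m),$$
defines a metric for the weak topology.

Extend $R$ smoothly and periodically in $q$. This gives $R(q,\alpha)=\sum_jR_j(\alpha)\tau_j(q)$, where $\|R_j\|_{C^l(\hat A)}$ decays faster than any power of $j$, for each $l$. The Cauchy–Schwarz inequality yields
$$\|z_m-z_{\bar m}\|_{C^l(\hat A)}\le C_{l,s}\,D_s(m,\bar m). \tag{2}$$

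The difference $J^M-J$ is nonlinear in $m$, so it cannot simply be absorbed into $R$. In the next lemma, one perturbation cancels its linear part, and an oscillating perturbation dominates the remainder.

**Lemma 2.** *Suppose Assumptions 1, 2 and 4 hold. Let $\mathcal N$ be a neighborhood of $R\in\mathcal R$. There is $\epsilon_0>0$ with the following property. If $\|\sigma-\mu\|_*\le\epsilon_0$, $\bar m\in S(R,\sigma)$, and $O$ is any neighborhood of $\bar m$ in $\mathcal M$, then $S(R',\mu)\subset O$ for some $R'\in\mathcal N$.*

*Proof:* Choose $k\ge1$ and $\eta>0$ such that every smooth $R'$ with $\|R'-R\|_{C^k}\le\eta$ lies in $\mathcal N$ and takes values in a fixed compact convex set $Z_0\subset Z$. Choose $\kappa>0$ with $F_1\le-\kappa$ and $F_{11}\ge2\kappa$ on $Z_0$. Put
$$l=2k+2,\qquad s=4k+2+d,\qquad \epsilon=\|\sigma-\mu\|_*,\qquad \bar z=z_{\bar m}.$$
Each derivative of $z_m$ is bounded uniformly in $m$. The constants $C$ below do not depend on $\sigma$, $\bar m$, $m$, or the parameters $\delta$ and $N$.

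*Step 1: oscillating functions.* Fix a ball in $A$ on which $\phi\ge\phi_0>0$. For small $\delta\in(0,1]$ it contains disjoint balls $B_j$, $j\ge1$, of radii $\delta_j=\delta j^{-2}$.

Let $n_l$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree less than $l$. Fix an $(n_l+2)$-dimensional space $E$ of smooth functions compactly supported in the unit ball. For each $j$, a dimension count gives an element of $E$ of unit $L^2$ norm whose translate and dilate $\chi_j$, supported in $B_j$, satisfies
$$\int\chi_jP\,d\mu=0\quad(\deg P<l),\qquad \int\chi_jF_1(\bar z)\,d\mu=0. \tag{3}$$
All norms on $E$ are equivalent. Using Taylor's formula for the last inequality, we obtain
$$\|\chi_j\|_{C^k}\le C\delta_j^{-k},\qquad \int\chi_j^2\,d\mu\ge\phi_0\delta_j^d,\qquad \Big|\int g\chi_j\,d\mu\Big|\le C\delta_j^{l+d}\|g\|_{C^l}. \tag{4}$$

*Step 2: the new detection rate.* Put $\beta=-\int F_1(\bar z)\,d\mu\ge\kappa$, and define
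$$\ell(q)=\frac1\beta\int_A\nabla F(\bar z(\alpha))\cdot\big(R(q,\alpha)-\bar z(\alpha)\big)\,d(\mu-\sigma)(\alpha),$$
$$\rho(q,\alpha)=\ell(q)+\sum_{j\le N}\delta_j^{2k+1}\chi_j(\alpha)\Big(\tau_j(q)-\int\tau_j\,d\bar m\Big).$$
Let $R'$ be $R$ with $\rho$ added to its first component. The function $\rho$ is smooth. Since $j\le\delta_j^{-1}$,
$$\|\rho\|_{C^k}\le C\epsilon+C\sum_j\delta_j^{k+1}j^k\le C(\epsilon+\delta).$$
We take $\delta$ and $\epsilon_0$ so small that this is at most $\eta$. Then $R'\in\mathcal N$ for every $N$.

Fix $m\in\mathcal M$, and write $D=D_s(m,\bar m)$. Passing from $R$ to $R'$ adds to the first component of $z_m$ the function
$$\zeta=L+\sum_{j\le N}\delta_j^{2k+1}c_j\chi_j,\qquad L=\frac1\beta\int\nabla F(\bar z)\cdot(z_m-\bar z)\,d(\mu-\sigma).$$
By (2), $|L|\le C\epsilon D$. For $m=\bar m$ we have $\zeta=0$, so $J_{R',\mu}(\bar m)=J_{R,\mu}(\bar m)$.

*Step 3: comparison of costs.* The Taylor remainder $F(z_m)-F(\bar z)-\nabla F(\bar z)\cdot(z_m-\bar z)$ has $C^1$ norm at most $C\|z_m-\bar z\|_{C^1}^2\le CD^2$. Since $\bar m$ minimizes $J_{R,\sigma}$,
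$$J_{R,\mu}(m)-J_{R,\mu}(\bar m)\ge\int\big(F(z_m)-F(\bar z)\big)\,d(\mu-\sigma)\ge\beta L-C\epsilon D^2. \tag{5}$$
The bound on $F_{11}$ gives
$$J_{R',\mu}(m)-J_{R,\mu}(m)\ge\int F_1(\bar z)\zeta\,d\mu+\int g\zeta\,d\mu+\kappa\int\zeta^2\,d\mu, \tag{6}$$
where $g=F_1(z_m)-F_1(\bar z)$. By (3), the first term on the right equals $-\beta L$.

By (2), $\|g\|_{C^l}\le CD$. Since $2k+1+l+d=s+1$, (4) and the Cauchy–Schwarz inequality give
$$\Big|\int g\zeta\,d\mu\Big|\le CD\Big(|L|+\sum_j\delta_j^{s+1}|c_j|\Big)\le C(\epsilon+\delta^{s+1})D^2 .$$

The functions $\chi_j$ have disjoint supports and zero $\mu$-mean, and $|c_j|\le2$. Therefore
$$\int\zeta^2\,d\mu\ge\phi_0\sum_{j\le N}\delta_j^sc_j^2\ge\phi_0\delta^s(D^2-T_N),\qquad T_N=4\sum_{j>N}j^{-2s}.$$

When we add (5) and (6), the terms $\beta L$ cancel, and we obtain
$$J_{R',\mu}(m)-J_{R',\mu}(\bar m)\ge\kappa\phi_0\delta^s(D^2-T_N)-C(\epsilon+\delta^{s+1})D^2 .$$
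Fix first $\delta$ and then $\epsilon_0$ so small that $C(\epsilon_0+\delta^{s+1})\le\kappa\phi_0\delta^s/2$. These choices do not depend on $N$. If $m\in S(R',\mu)$, the left side is nonpositive, so $D^2\le2T_N$. Since $T_N\to0$, a large $N$ gives $S(R',\mu)\subset O$. $\square$

### C. Convergence of the Optimal Controls

Weak convergence bounds a lower semicontinuous quantity from below in the limit. Lemma 2 supplies the opposite bound for generic $R$.

**Lemma 3.** *Suppose Assumptions 1, 2 and 4 hold, and let $\Psi:\mathcal M\to(-\infty,\infty]$ be lower semicontinuous. There is a residual set $\mathcal G_\Psi\subset\mathcal R$ such that, whenever $R\in\mathcal G_\Psi$, $\|\sigma_n-\mu\|_*\to0$ and $m_n\in S(R,\sigma_n)$,*
$$\limsup_n\Psi(m_n)\le\min_{S(R,\mu)}\Psi .$$

*Proof:* Replacing $\Psi$ by $\arctan\Psi$, we may assume it is bounded. Put $\Lambda(R)=\min_{S(R,\mu)}\Psi$. If $R_n\to R$, every limit point of a sequence chosen from the sets $S(R_n,\mu)$ lies in $S(R,\mu)$. Hence $\Lambda$ is lower semicontinuous.

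Each discontinuity point of $\Lambda$ lies on the boundary of a closed set $\{\Lambda\le c\}$ with $c$ rational. These boundaries are closed and nowhere dense, so the set $\mathcal G_\Psi$ of continuity points is residual.

Let $R\in\mathcal G_\Psi$ and $\eta>0$. Choose a neighborhood $\mathcal N$ of $R$ on which $\Lambda\le\Lambda(R)+\eta$. For large $n$, apply Lemma 2 with $\bar m=m_n$ and the open set $O=\{\Psi>\Psi(m_n)-\eta\}$. It gives $R'\in\mathcal N$ with
$$\Psi(m_n)-\eta<\Lambda(R')\le\Lambda(R)+\eta .$$
Since $\eta$ is arbitrary, the claim follows. $\square$

Let $\operatorname{Var}(u)\in[0,\infty]$ be the infimum of the total variations of the representatives of $u$.

**Theorem 1.** *Suppose Assumptions 1–4 hold. There is a residual set $\mathcal G\subset\mathcal R$ with the following property. Let $R\in\mathcal G$, let the numerical scheme be any scheme satisfying Assumption 5, and let $(x_M,u_M)$ be optimal pairs for Problem $B^M$, for $M$ in an infinite set $V$. Then Problem $B$ has exactly one optimal pair $(x^*,u^*)$, and the following hold along all of $V$.*

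1. *$x_M\to x^*$ uniformly, and $u_M\to u^*$ in $L^p$ for every $1\le p<\infty$.*
2. *If a representative of $u^*$ is continuous at every point of a compact set $E\subset[0,1]$, then $\operatorname{ess\,sup}_E|u_M-u^*|\to0$. If it is continuous almost everywhere, then $u_M\to u^*$ almost everywhere.*
3. *$\operatorname{Var}(u_M)\to\operatorname{Var}(u^*)$ in $[0,\infty]$.*

*Proof:* Consider the following countable family of functionals on $\mathcal M$:

- (a) $\int\tau_j\,dm$, for $j\ge1$;
- (b) $\|w_m\|_{L^2}$;
- (c) $\operatorname{ess\,sup}_I|w_m-c|$, for intervals $I$ of positive length with rational endpoints and rational vectors $c$;
- (d) $\operatorname{Var}(u)$ if $m$ is the occupation measure of a feasible pair $(x,u)$, and $+\infty$ otherwise.

Those in (a) are continuous. Those in (b) and (c) are lower semicontinuous by Lemma 1, because closed convex subsets of $L^2$ are weakly closed.

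The functional (d) is well defined by Lemma 1. By Helly's theorem, the controls with $\operatorname{Var}(u)\le C$ form a compact subset of $L^1$. The map from controls in $L^1$ to occupation measures is continuous, by Gronwall's inequality and dominated convergence. So the sublevel sets of (d) are compact, and (d) is lower semicontinuous as well.

Let $\mathcal G$ be the intersection of the sets $\mathcal G_\Psi$ over this family, and let $R\in\mathcal G$. Apply Lemma 3 with $\sigma_n=\mu$ and constant sequences $m_n$. It shows that each functional in (a) is constant on $S(R,\mu)$. Thus $S(R,\mu)$ is a single point $m^*$.

Let $m_M$ be the occupation measure of $(x_M,u_M)$. By (1) and compactness, $m_M\to m^*$. Lower semicontinuity and Lemma 3 now give
$$\Psi(m_M)\to\Psi(m^*)\quad\text{for every }\Psi\text{ in the family}. \tag{7}$$

Write $x^*=x_{m^*}$, $w^*=w_{m^*}$ and $w_M=W(x_M,u_M)$. By Lemma 1, $x_M\to x^*$ uniformly and $w_M\to w^*$ weakly. By (7) for (b), the norms converge, so $w_M\to w^*$ strongly in $L^2$. Since $\Sigma$ is closed, $(x^*,w^*)\in\Sigma$ almost everywhere.

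Put $u^*=\Upsilon(x^*,w^*)$. Then $W(x^*,u^*)=w^*$, so $(x^*,u^*)$ is feasible. Uniform continuity of $\Upsilon$ gives $u_M\to u^*$ in measure, and hence in $L^p$. The occupation measure of $(x^*,u^*)$ is therefore $m^*$, so this pair is optimal. Every optimal pair has occupation measure $m^*$, and so equals $(x^*,u^*)$ by Lemma 1. This proves uniqueness and statement 1. Statement 3 is (7) for (d).

For statement 2, fix $\eta>0$. The function $w^*=W(x^*,u^*)$ is continuous at each point of $E$. Cover $E$ by finitely many intervals $I$ as in (c), on each of which $|w^*-c|\le\eta$ for some rational vector $c$. By (7), for large $M$ we have $|w_M-c|\le2\eta$ almost everywhere on each such $I$. Thus $\operatorname{ess\,sup}_E|w_M-w^*|\to0$, and $\Upsilon$ transfers this to the controls. The last assertion follows by exhausting the continuity points, up to a null set, by countably many compact sets. $\square$

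By statement 1, a subsequence converges pointwise after changes on a null set. This is the hypothesis of [1, Theorem 1]. By statement 3, the variation bound assumed in [1, Corollary 1] holds for large $M$ exactly when $\operatorname{Var}(u^*)<\infty$.

**Remark 1.** If $h$ does not depend on $u$ and each $f(x,U)$ is convex, the set of trajectories is compact by Filippov's theorem [18]. Every Problem $B^M$ then has an optimal pair. In general, Theorem 1 derives solvability of Problem $B$ from solvability of infinitely many Problems $B^M$.

**Remark 2.** Genericity can also be stated for the sensor $r$, with the target motion held fixed. Suppose $y$ is a smooth embedding of a neighborhood of $[0,1]\times\hat A$ into $\mathbb R^{n_y}$. The map $r\mapsto R$ given by $R(t,\xi,\alpha)=r(\xi,y(t,\alpha))$ is then a continuous linear surjection between Fréchet spaces of smooth functions, and hence is open. The preimage of $\mathcal G$ is therefore residual in the preimage of $\mathcal R$.

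## IV. AN ADJOINT CRITERION FOR DUBINS SEARCHERS

Theorem 1 does not identify the exceptional detection rates. For the vehicle model of [1] we can give an explicit sufficient condition for convergence. Consider $n$ searchers with positions $\xi_j\in\mathbb R^2$, speeds $v_j>0$, and dynamics
$$\dot\xi_j=v_je(\theta_j),\qquad\dot\theta_j=u_j,\qquad|u_j|\le\bar u_j .$$
Here $e(\theta)=(\cos\theta,\sin\theta)$, and we write $e^\perp(\theta)=(-\sin\theta,\cos\theta)$. Let $h=\xi=(\xi_1,\dots,\xi_n)$. In this section Assumption 4 and the smoothness of $R$ are replaced by the following.

**Assumption 6.** *The maps $R:Q\times A\to Z$ and $R_\xi$ are continuous, and $R_\xi$ is Lipschitz in $\xi$ uniformly in $(t,\alpha)$. The function $F$ has a locally Lipschitz gradient on the open convex set $Z$.*

For a feasible pair, put $z(\alpha)=\int_0^1R(t,\xi(t),\alpha)\,dt$. The position adjoint of searcher $j$ is
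$$p_j(t)=\int_t^1G_j(t')\,dt',\qquad G_j(t)=\int_AR_{\xi_j}(t,\xi(t),\alpha)^T\nabla F(z(\alpha))\,d\mu .$$

We need one elementary fact about switching functions.

**Lemma 4.** *Let $I$ be a compact interval and $\psi\in W^{2,\infty}(I)$. Suppose $\ddot\psi\operatorname{sign}\psi\ge c>0$ almost everywhere on $\{\psi\ne0\}$. If $\psi(t)\neq0$, then $|\psi(t')|>c(t'-t)^2/2$ at one endpoint $t'$ of $I$.*

*Proof:* Move from $t$ in a direction in which $|\psi|$ has nonnegative derivative. While $\psi\ne0$ we have $|\psi|''\ge c$. So $|\psi|$ stays positive and is at least $|\psi(t)|+c(t'-t)^2/2$ up to the endpoint. $\square$

**Theorem 2.** *For Dubins searchers, suppose Assumptions 2, 5 and 6 hold. Every Problem $B^M$ has an optimal pair. Every sequence $(x_M,u_M)$ of such pairs has a subsequence along which $x_M\to x^*$ uniformly, where $(x^*,u^*)$ is optimal for Problem $B$. Along any such subsequence, with $p_j$ the adjoint of $(x^*,u^*)$,*
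$$\int_{\{p_j\ne0\}}|u_{M,j}-u_j^*|\,dt\to0,\qquad j=1,\dots,n.$$
*In particular, if every $p_j$ is nonzero almost everywhere, then $u_M\to u^*$ in $L^1$ along the subsequence.*

*Proof:* The controls form a weakly compact subset of $L^2$, and weak convergence of controls is equivalent to uniform convergence of states. The functions $F(z(\cdot))$ form a relatively compact subset of $C(A)$, so $J^M\to J$ uniformly on feasible pairs. This proves the first two assertions.

Fix $j$ and drop that index. Quantities without a subscript refer to $(x^*,u^*)$.

*Step 1: the switching function.* If only the control of this searcher changes, Assumption 6 and an integration by parts give
$$\tilde J-J=v\int_0^1p\cdot\big(e(\tilde\theta)-e(\theta)\big)\,dt+O(\|\tilde\xi-\xi\|_\infty^2). \tag{8}$$
Put
$$\psi(t)=v\int_t^1p\cdot e^\perp(\theta)\,dt',\qquad a=-v\,p\cdot e(\theta),\qquad b=v\,G\cdot e^\perp(\theta).$$
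By (8), the derivative of $J$ in a control direction $\omega$ is $\int\psi\omega\,dt$. Optimality and direct differentiation give, almost everywhere,
$$u^*=-\bar u\operatorname{sign}\psi\ \text{ on }\{\psi\ne0\},\qquad\ddot\psi=b-au^* . \tag{9}$$
The same relations hold for Problem $B^M$, with functions $\psi_M,a_M,b_M$ formed from $x_M$ and $\mu_M$. These converge uniformly to the continuous functions $\psi,a,b$. Indeed, the integrands that define $G_M$ converge uniformly, and their limits, indexed by $t$, form a compact subset of $C(A)$.

On $\{|u^*|=\bar u\}$ we have $|u_M-u^*|=(u^*-u_M)\operatorname{sign}u^*$. Weak convergence therefore gives $L^1$ convergence on that set.

It remains to treat $E=\{|u^*|<\bar u,\ p\ne0\}$. By (9), $\psi=0$ almost everywhere on $E$, and hence so do $\dot\psi$ and $\ddot\psi$. Thus $p\cdot e^\perp(\theta)=0$, $a\ne0$ and $b=au^*$ almost everywhere on $E$.

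*Step 2: $a>0$ almost everywhere on $E$.* Suppose not. Then there are $c>0$ and arbitrarily short intervals $I$ on which $a\le-c$ and which meet $\{|u^*|\le\bar u-c\}$ in positive measure. Choose a bounded nonzero $\omega$ with zero mean that vanishes outside this intersection. Then $\eta(t)=\int_0^t\omega$ is nonzero and vanishes outside $I$.

For small $\epsilon$ the controls $u^*\pm\epsilon\omega$ are feasible. They change the position by at most $v\epsilon|I|^{1/2}\|\eta\|_{L^2}$. Adding (8) for the two signs gives
$$0\le2\int a\,(1-\cos\epsilon\eta)\,dt+C\epsilon^2|I|\,\|\eta\|_{L^2}^2 .$$
Dividing by $\epsilon^2$ and letting $\epsilon\to0$ yields $0\le(-c+C|I|)\|\eta\|_{L^2}^2$. This is false for short $I$.

*Step 3: convergence on $E$.* Almost every $t_0\in E$ is a density point of $\{\psi=0\}$ and satisfies $|b(t_0)|<a(t_0)\bar u$. Choose a compact interval $I$ with $t_0$ in its interior, such that $\psi$ vanishes at both endpoints and $a\bar u-|b|\ge2c>0$ on $I$.

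By (9), Lemma 4 applies on $I$ to $\psi$, and to $\psi_M$ for large $M$. It first gives $\psi\equiv0$ on $I$, so $\max_I|\psi_M|\to0$. It then gives $\psi_M\equiv0$ on a fixed smaller interval around $t_0$, for all large $M$. Almost everywhere on that interval,
$$u_M=b_M/a_M\to b/a=u^* .$$
Countably many such intervals cover almost all of $E$. Dominated convergence completes the proof. $\square$

## V. APPLICATION TO TWO SEARCH PROBLEMS

### A. A Problem With No Accumulation Point

We show that genericity in Theorem 1 and the adjoint condition in Theorem 2 cannot be omitted. Take one Dubins searcher with $v=\bar u=1$, $\xi(0)=0$ and $\theta(0)=0$. Let $\alpha$ be uniform on $[-\frac12,\frac12]$, and let
$$y(t,\alpha)=((1+\alpha)t,0),\qquad R=10-|\xi-y(t,\alpha)|^2,\qquad F(z)=e^{-z}.$$
Use the left endpoint rule, $\alpha_i^M=-\frac12+\frac{i-1}M$ and $\omega_i^M=\frac1M$. Assumptions 1–6 all hold.

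**Proposition 1.** *In this example, Problem $B$ has the unique optimal control $u^*=0$, and its position adjoint vanishes identically. No sequence of optimal controls for Problem $B^M$ has a subsequence that converges almost everywhere or in $L^1$.*

*Proof:* Norms in this proof are $L^2$ norms. Put $\gamma(t)=\xi(t)-(t,0)$ and
$$s=-\int_0^1t\gamma_1\,dt=\tfrac12\int_0^1(1-t^2)(1-\cos\theta)\,dt .$$
Then
$$\log J^M=-10+\|\gamma\|^2+H_M(s),\qquad H_M(s)=\log\int e^{2\alpha s+\alpha^2/3}\,d\mu_M .$$
The same formula holds for $J$, with a function $H$ formed from $\mu$. Since $H$ is even and convex, $u^*=0$ is the unique optimal control. For this control the integrand of $G$ is odd in $\alpha$, so $p\equiv0$.

The nodes are symmetric apart from $-\frac12$. Hence $H_M'(0)=-\epsilon_M$, where $0<\epsilon_M\le e^{1/12}/M$. Also $0\le H_M''\le1$, because $H_M''$ is a variance of $2\alpha\in[-1,1]$. So $\Delta_M(u)=\log J^M(u)-\log J^M(0)$ satisfies
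$$\|\gamma\|^2-\epsilon_Ms\le\Delta_M(u)\le\|\gamma\|^2-\epsilon_Ms+s^2/2 . \tag{10}$$

The control $u=\cos(t/\delta)$ gives $\theta=\delta\sin(t/\delta)$. As $\delta\to0$, it has $\|\gamma\|=O(\delta^2)$ and $s=\frac{\delta^2}{12}(1+o(1))$. Thus $\Delta_M(u)\le C\delta^4-\epsilon_M\delta^2/13$ for small $\delta$. Taking $\delta^2=\epsilon_M/(26C)$ shows that $\min\Delta_M\le-c\,\epsilon_M^2$ for large $M$, with $c>0$ independent of $M$.

For an arbitrary control we have $|\theta|\le1$, so $1-\cos\theta\le\sin^2\theta=\dot\gamma_2^2$. Also $\|\dot\gamma_2\|\le\|u\|$ and $\|\ddot\gamma_2\|\le\|u\|$. Integration by parts gives
$$s\le\tfrac12\int_0^1\gamma_2\big(2t\dot\gamma_2-(1-t^2)\ddot\gamma_2\big)\,dt\le\tfrac32\|\gamma\|\,\|u\| .$$
By (10), $\Delta_M(u)\ge-\frac9{16}\epsilon_M^2\|u\|^2$. Consequently every optimal $u_M$ satisfies $\|u_M\|^2\ge16c/9$ for large $M$.

By Theorem 2 and uniqueness, $u_M\to0$ weakly. A subsequence converging almost everywhere or in $L^1$ would therefore converge to $0$ in $L^2$, which is impossible. $\square$

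### B. A Singular Arc That Survives Perturbation

We show that Theorem 1 is not explained by the optimal control being generically bang-bang. Take $\dot x=u$, $x(0)=0$, $|u|\le1$, $h=x$ and $F(z)=e^{-z}$, with any prior satisfying Assumption 2. For $R_0=2-x^2$, the only optimal state is $x=0$.

For $R$ near $R_0$ and an optimal pair $(x^*,u^*)$, put
$$P(t,x)=-\int_Ae^{-z(\alpha)}R(t,x,\alpha)\,d\mu,\qquad\psi(t)=\int_t^1P_x(t',x^*(t'))\,dt',$$
where $z$ is computed along $x^*$. As $R\to R_0$ in $C^2$, we have $x^*\to0$ uniformly by compactness. Hence $P\to e^{-2}(x^2-2)$ in $C^2$ and $\psi\to0$ uniformly.

As in (9), $u^*=-\operatorname{sign}\psi$ where $\psi\neq0$, and $\ddot\psi=-P_{xt}-P_{xx}u^*$. For $R$ close to $R_0$, Lemma 4 applies with $c=e^{-2}$ and forces $\psi\equiv0$ on $[\frac14,\frac34]$. On this interval $|u^*|=|P_{xt}/P_{xx}|<\frac12$.

Thus the optimal control has a singular arc for a nonempty open set of detection rates, and Theorem 1 applies on a residual subset of it. Adding $\frac12\cos(nt)$ to $u^*$ on the arc gives a minimizing sequence that does not converge in $L^1$. So the exact optimality in Theorem 1 cannot be replaced by an arbitrary vanishing tolerance.

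## VI. CONCLUSION

Under Assumptions 1–5 and for generic smooth detection rates, the accumulation point required in [1] exists automatically, and the whole sequence of discrete optimal controls converges strongly. For Dubins searchers, strong subsequential convergence holds under weaker regularity wherever the position adjoint is nonzero. Some restriction is necessary, even for polynomial detection rates and the exponential detection model. We have not shown that the exceptional set in Theorem 1 is small in a measure-theoretic sense, and we have not treated discretization in time.

## REFERENCES

[1] C. Phelps, Q. Gong, J. O. Royset, and I. Kaminer, "Consistent approximation of an optimal search problem," in *Proc. 51st IEEE Conference on Decision and Control*, 2012.

[2] C. Phelps, Q. Gong, J. O. Royset, C. Walton, and I. Kaminer, "Consistent approximation of a nonlinear optimal control problem with uncertain parameters," *Automatica*, vol. 50, pp. 2987–2997, 2014.

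[3] C. Phelps, J. O. Royset, and Q. Gong, "Optimal control of uncertain systems using sample average approximations," *SIAM J. Control and Optimization*, vol. 54, pp. 1–29, 2016.

[4] A. Scagliotti, "Optimal control of ensembles of dynamical systems," arXiv:2203.16485.

[5] O. Melnikov and J. Milz, "Convergence rates for ensemble-based solutions to optimal control of uncertain dynamical systems," arXiv:2407.18182.

[6] M. S. Aronna, J. M. Machado, and O. Sierra, "Asymptotic analysis of sample average approximations for optimal control problems with uncertain dynamics," arXiv:2611.21831.

[7] A. Javeed and J. Milz, "Statistical inference for scenario-based dynamic optimization under uncertainty," arXiv:2607.14965.

[8] A. Domínguez Corella and G. Wachsmuth, "Stability and genericity of bang-bang controls in affine problems," arXiv:2307.05418.

[9] L. Poggiolini and G. Stefani, "Structural stability for bang–singular–bang extremals in the minimum time problem," arXiv:1305.2773.

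[10] A. J. Zaslavski, "Generic existence of solutions of nonconvex optimal control problems," *Abstract and Applied Analysis*, vol. 2005, pp. 375–421, 2005.

[11] A. Bressan and K. T. Nguyen, "Generic properties of first order mean field games," arXiv:2210.14643.

[12] J. Nash, "$C^1$ isometric imbeddings," *Annals of Mathematics*, vol. 60, pp. 383–396, 1954.

[13] M. K. Fort, Jr., "Points of continuity of semi-continuous functions," *Publ. Math. Debrecen*, vol. 2, pp. 100–102, 1951.

[14] J. P. R. Christensen and P. S. Kenderov, "Dense strong continuity of mappings and the Radon–Nikodým property," *Math. Scand.*, vol. 54, pp. 70–78, 1984.

[15] R. Mañé, "Generic properties and problems of minimizing measures of Lagrangian systems," *Nonlinearity*, vol. 9, pp. 273–310, 1996.

[16] J. Warga, *Optimal Control of Differential and Functional Equations*. New York: Academic Press, 1972.

[17] H. J. Kelley, "A second variation test for singular extremals," *AIAA Journal*, vol. 2, pp. 1380–1382, 1964.

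[18] A. F. Filippov, "On certain questions in the theory of optimal control," *SIAM J. Control*, vol. 1, pp. 76–84, 1962.
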